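\documentclass{article}

\usepackage{theorem}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\sgn}{sgn}

\def\QED{\hfill\rule{2mm}{3mm}}
\newenvironment{proof}[1][Proof]
{\par\smallskip\noindent{\bf #1.}\quad}{\QED\par\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theorembodyfont{\rmfamily}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Recognition of PLCP-orientations: an almost tight lower bound under the exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nondegenerate linear complementarity problem with a P-matrix (PLCP) of order $n$ orients the edges of the $n$-cube, and simple principal pivoting algorithms walk along this orientation. Klaus and Miyata listed these PLCP-orientations for $n=4$ and left open whether they have a combinatorial characterization. We show that, under the exponential time hypothesis, they have none that can be tested in time polynomial in the number $N=2^n$ of vertices. Under this hypothesis, deciding whether an explicitly given orientation is a PLCP-orientation requires time $2^{\Omega(n^3/\log n)}=N^{\Omega(\log^2N/\log\log N)}$. Apart from the factor $\log n$ in the exponent, this matches the time $2^{O(n^3)}$ in which standard methods list \emph{all} PLCP-orientations. The same lower bound holds for LP-orientations of cubes. Without any hypothesis, our construction yields PLCP-orientations whose realization spaces have $2^{\Omega(n^3)}$ connected components, which is optimal up to the constant in the exponent.
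\end{abstract}

\section{Introduction}
Given $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the {\it linear complementarity problem (LCP)} asks for $w,z\in\mathbb{R}^n$ with
\[ w-Mz=q,\qquad w,z\ge 0,\qquad w^Tz=0 . \]
If all principal minors of $M$ are positive, then $M$ is a {\it P-matrix} and the problem is a {\it PLCP}. A PLCP has exactly one solution. We refer to~\cite{CPS92} for the general theory.

We write $[n]=\{1,\dots,n\}$, and we abbreviate $B\cup\{u\}$ and $B\setminus\{u\}$ by $B+u$ and $B-u$. Signs are identified with $1$, $-1$ and $0$. Logarithms are to base $2$.

\subsection*{PLCP-orientations}
Let $M$ be a P-matrix. For each $B\subseteq[n]$, the system $w-Mz=q$ has a unique solution $(w(B),z(B))$ with $w_i=0$ for $i\in B$ and $z_i=0$ for $i\notin B$. Its $i$th {\it basic variable} is $z_i(B)$ if $i\in B$, and $w_i(B)$ otherwise. The pair $(M,q)$ is {\it nondegenerate} if no basic variable vanishes for any $B$.

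The {\it $n$-cube} is the graph on the subsets of $[n]$ in which $B$ and $B+i$, for $i\notin B$, are joined by an edge of {\it direction} $i$. Following Stickney and Watson~\cite{SW78}, a nondegenerate pair $(M,q)$ {\it induces} the orientation in which the edge of direction $i$ leaves $B$ exactly if the $i$th basic variable at $B$ is negative. Orientations of this kind are {\it PLCP-orientations}. The {\it realization space} of an orientation is the set of all nondegenerate pairs $(M,q)$, with $M$ a P-matrix, that induce it.

\subsection*{Unique-sink orientations (USOs)}
Every PLCP-orientation is a {\it unique-sink orientation (USO)}: each face has exactly one sink~\cite{SW78,SW01}. An {\it LP-orientation} of the $n$-cube is obtained from a polytope that is combinatorially an $n$-cube by directing its edges so that a generic linear function decreases. By a theorem of Morris~\cite{M02}, all LP-orientations of the $n$-cube are PLCP-orientations.

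\subsection*{Our contribution}
Klaus and Miyata~\cite{KM} determined the $6{,}910$ isomorphism classes of PLCP-orientations of the $4$-cube. They point out that no combinatorial characterization of PLCP-orientations is known. For this reason they first generate candidates from oriented matroids, and then examine each candidate by solving polynomial inequalities. We ask how much faster this last task can be done by any method at all.
\begin{quote}
{\bf Problem:} Given an orientation of the $n$-cube as an explicit digraph on $N=2^n$ vertices, decide whether it is a PLCP-orientation.
\end{quote}
The problem has only $n^2+n$ real unknowns, and general algorithms of real algebraic geometry solve it in time $2^{O(n^3)}=N^{O(\log^2N)}$. In the same time they list all PLCP-orientations (Proposition~\ref{prop:upper}). So one does not expect the problem to be NP-hard, and there is room for a polynomial-time criterion. Our main result is the following reduction.

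\begin{thm}\label{thm:reduction}
From a graph $\Gamma$ with $m\ge2$ edges and no isolated vertices one can compute, in time $2^{O(n)}$, an acyclic USO of the $n$-cube, where $n=O((m\log m)^{1/3})$, with the following properties. If $\Gamma$ is $3$-colorable, then it is an LP-orientation and a PLCP-orientation. Otherwise it is neither.
\end{thm}

The {\it exponential time hypothesis (ETH)} states that, for some $\varepsilon>0$, no algorithm solves 3-SAT with $k$ variables in time $O(2^{\varepsilon k})$.

\begin{thm}\label{thm:eth}
Assume ETH. There is $c>0$ such that no algorithm recognizes PLCP-orientations in time $O(2^{cn^3/\log n})$, even among acyclic USOs. The same is true for LP-orientations of cubes, and for every class lying between the two.
\end{thm}

Under ETH, therefore, neither class has a characterization that can be tested in time polynomial in $N$. Recognizing one PLCP-orientation is almost as expensive as listing all of them. The construction also has an unconditional consequence.

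\begin{thm}\label{thm:components}
The maximum number of connected components of the realization space of a PLCP-orientation of the $n$-cube is $2^{\Theta(n^3)}$. The lower bound is attained by LP-orientations.
\end{thm}

\subsection*{Related work}
Mihalisin and Klee~\cite{MK00} characterized the LP-orientations of $3$-polytopes by acyclicity, the USO property and the disjoint-paths condition of Holt and Klee~\cite{HK99}. G\"artner, Morris and R\"ust~\cite{GMR08} proved the Holt--Klee condition for PLCP-orientations. Further necessary conditions are known for LP-orientations~\cite{AM08} and for symmetric P-matrices~\cite{GGL}. G\"artner, Weber and Widmer~\cite{GWW25} characterized the PLCP-orientations among the Matou\v{s}ek USOs.

The closest earlier negative results come from counting. Develin~\cite{D04} showed that the $n$-cube has $2^{O(n^3)}$ LP-orientations but doubly exponentially many Holt--Klee USOs. Foniok, G\"artner, Klaus and Sprecher~\cite{FGKS} showed that both the LP-orientations and the PLCP-orientations number $2^{\Theta(n^3)}$. Counting refutes particular conditions, but it does not bound the complexity of recognition. G\"artner and Thomas~\cite{GT15} proved hardness of recognizing USOs given by circuits, a problem that is polynomial for explicit input. We know of no earlier superpolynomial lower bound for our problem.

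Our results are in the spirit of Mn\"ev's universality theorem~\cite{M88}. Its planar constructions, however, spend at least one point on each variable. Spending one dimension of the cube on each variable would make the cube as large as the search space. We have to store $\Theta(n^3)$ bits in $n$ dimensions.

\section{Preliminaries on frames and sign tables}
We work with the basic solutions on one face of the cube, in normalized coordinates. Let $U$ be a finite set of {\it nodes}.

\begin{defn}
A {\it frame} on $U$ is a family $x=(x(B))_{B\subseteq U}$ of points of $\mathbb{R}^U$ for which there is a matrix $A=(a_{uv})$ with zero diagonal such that the functions $s_u(x):=1-x_u+\sum_v a_{uv}x_v$ satisfy
\[ x_u(B)>0=s_u(x(B))\ \text{ for }u\in B,\qquad x_u(B)=0<s_u(x(B))\ \text{ for }u\notin B. \]
The frame is {\it tame} if the matrix $|A|=(|a_{uv}|)$ has spectral radius less than $1/2$.
\end{defn}

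When the frame is clear, we write $f(B)$ for $f(x(B))$. The coefficients of an affine function are denoted as in $f=f_0+\sum_vf_vx_v$. In every frame, $x(\emptyset)=0$, $x_u(\{u\})=1$, and
\begin{equation}\label{eq:pair}
x_u(\{u,v\})=1+a_{uv}\,x_v(\{u,v\}),\qquad 1+a_{uv}=s_u(\{v\})>0\qquad(u\ne v).
\end{equation}
So the {\it matrix} $A$ of a frame is unique and depends continuously on the frame. Restricting a frame to the subsets of some $V\subseteq U$ gives a frame on $V$.

Let $G$ be an acyclic digraph on $U$. A matrix $A$ is {\it supported on} $G$ if $a_{uv}=0$ unless $v\to u$ is an arc. In that case the equations $s_u=0$ ($u\in B$) and $x_u=0$ ($u\notin B$) have a unique solution $x^A(B)$. If moreover $a_{uv}>0$ on all arcs, then $A$ is a {\it weighting} of $G$. For a weighting, $x^A$ is a tame frame. It satisfies $x^A_u(B)\ge1$ for $u\in B$, with equality exactly if $B$ contains no in-neighbor of $u$. For all zero-diagonal matrices $A'$ near a weighting, $x^{A'}$ is still defined, depends smoothly on $A'$, and is a tame frame.

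The next operation passes to a facet and applies a projective transformation.

\begin{prop}\label{prop:facet}
Let $x$ be a frame on $U$, let $t\in U$, and put $\rho_u=x_u/x_t$. Then
\[ (x/t)_u(B):=\frac{\rho_u(B+t)}{\rho_u(\{u,t\})}\qquad(u\in U-t,\ B\subseteq U-t) \]
defines a frame $x/t$ on $U-t$. For every affine $f$ there is an affine $f'$ with $f'((x/t)(B))=f(B+t)/x_t(B+t)$ for all $B\subseteq U-t$.
\end{prop}
\begin{proof}
At the points $x(B+t)$ we have $1=x_t-\sum_va_{tv}x_v$, so $f$ agrees there with a linear form. Dividing this form by $x_t$ gives $f'$. For $f=s_u$ we obtain a function that is positive at the origin and vanishes at the $u$th unit vector. It is thus a positive multiple of a function $1-y_u+\sum_{v\ne u}a'_{uv}y_v$, and it has the required signs.
\end{proof}

\subsection{Sign tables}
\begin{defn}
A {\it sign table} on $U$ is a list $\Phi=(\varphi_1,\dots,\varphi_h)$ of maps $2^U\to\{+,-\}$. Its {\it size} is $|U|+h$. A frame {\it realizes} $\Phi$ if for each $i$ there is an affine function $f$ with $\sgn f(B)=\varphi_i(B)$ for all $B\subseteq U$.
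\end{defn}

A sign table defines an orientation ${\cal O}(\Phi)$ of the cube whose set of directions is the disjoint union of $U$ and $[h]$. For $u\in U\setminus B$, the edge between $B$ and $B+u$ leaves $B$. For $i\in[h]\setminus B$, the edge between $B$ and $B+i$ leaves $B$ exactly if $\varphi_i(B\cap U)=-$. With $h=1$, this is the construction of~\cite{D04,FGKS}.

The orientation ${\cal O}(\Phi)$ is an acyclic USO. Indeed, in a sink of a face the set $B\cap U$ must be maximal, and then the other coordinates are determined. Along a directed path $B\cap U$ never shrinks, and while it is constant no direction can be used twice.

\begin{prop}\label{prop:lcp}
There is a continuous map from the realization space of ${\cal O}(\Phi)$ to the set of frames realizing $\Phi$, and its image contains all tame frames realizing $\Phi$. If such a tame frame exists, then ${\cal O}(\Phi)$ is also an LP-orientation.
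\end{prop}
\begin{proof}
Let $(M,q)$ induce ${\cal O}(\Phi)$. For $B\subseteq U$ we have $z_u(B)>0$ if $u\in B$, and $w_u(B)<0$ if $u\in U\setminus B$. In particular $q_u<0$ for $u\in U$. Put $x_u(B)=M_{uu}z_u(B)/|q_u|$. This is a frame with $s_u=-w_u/|q_u|$, and it depends continuously on $(M,q)$. For $i\in[h]$, the variable $w_i(B)$ is an affine function of $x(B)$ with sign $\varphi_i(B)$.

Conversely, let a tame frame $x$ with matrix $A$ realize $\Phi$ through the functions $c_i+(Cx)_i$. Put
\[ M=I-K,\qquad K=\begin{pmatrix}A&0\\-C&0\end{pmatrix},\qquad q=\begin{pmatrix}-{\bf 1}\\c\end{pmatrix}. \]
The spectral radius of $|K|$ is less than $1/2$, and hence so is that of every principal submatrix of $K$. Thus $M$ is a P-matrix. For every vertex $B$, the $U$-part of $z(B)$ is $x(B\cap U)$. It follows that $(M,q)$ induces ${\cal O}(\Phi)$ and is mapped to $x$.

For the last claim put $p=(I-2|K|^T)^{-1}{\bf 1}$, so that $p>0$ and $|K|^Tp<p/2$. Consider $Q=\{y\mid 0\le y\le p+K^Ty\}$. Any $y$ with $|y|\le p+|K|^T|y|$ satisfies $|y|\le2p$, as one sees by maximizing $|y_i|/p_i$. It therefore satisfies $p+K^Ty>0$. Hence $Q$ is bounded, and the two inequalities with index $i$ are never tight together on $Q$. By the same estimate, the unique solution $y(B)$ of $y_i=0$ ($i\notin B$) and $y_i=(p+K^Ty)_i$ ($i\in B$) lies in $Q$. So $Q$ is a combinatorial cube with vertices $y(B)$. Finally,
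\[ q^Ty=w(B)^Ty+z(B)^T(p-M^Ty)-z(B)^Tp . \]
Thus $q^Ty$ decreases along the edge of direction $i$ from $y(B)$ exactly if the $i$th basic variable at $B$ is negative.
\end{proof}

\subsection{Rulers and circuits}
The signs of a threshold function can force its weights to grow exponentially; see for instance~\cite{H94}. We need a version of this fact for frames.

A {\it ruler} with parameter $L$ is a set $R$ of nodes $r_k,r_k'$ ($0\le k\le2L+2$), together with the function
\[ \omega(x)=\tfrac12-\sum_k(-3)^k(x_{r_k}+x_{r_k'}). \]
We write $\omega[B]$ for its value at the incidence vector of $B$. This value is never zero. Fix a node $p\notin R$ and $k^*\in\{2L+1,2L+2\}$. A {\it rung of level $k$} is a triple $\{t,r_k,r_k'\}$, where $t\in\{r_{k+1},r'_{k+1}\}$ if $0\le k<k^*$, and $t=p$ if $k=k^*$. We call $t$ its {\it top} and $r_k,r_k'$ its {\it bottom nodes}. Note that $\omega[\emptyset]=1/2$, that $\omega[\{r_0\}]=\omega[\{r_0'\}]=-1/2$, and that $\omega[T]=1/2+(-3)^k$ on rungs $T$ of level $k<k^*$.

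\begin{prop}\label{prop:ruler}
Let $x$ be a frame such that, for every rung $T$, the top coordinate of $x(T)$ is at most $1.1$ and the bottom coordinates are at least $0.9$. Let $f$ be an affine function that is positive at $\emptyset$, negative at $\{r_0\}$ and $\{r_0'\}$, and of sign $(-1)^k$ at all rungs of level $k$. Then
\[ 0<f_0<-f_{r_0}\le2^{-L}(-1)^{k^*}f_p . \]
\end{prop}
\begin{proof}
We have $0<f_0<\min(-f_{r_0},-f_{r_0'})$. Scale so that $f_{r_0}=-1$. Let $b_{k+1}$ be the minimum of $(-1)^kf_t$ over the tops $t$ of level $k$. Level $0$ gives $1.1\,b_1>0.9(1+f_0)-f_0>0.8$, so $b_1>0.7$. For $k\ge1$ and $b_k>0$, level $k$ gives
\[ 1.1\,b_{k+1}\ge1.8\,b_k-(-1)^kf_0 \]
whenever the right side is positive. For odd $k$ we get $b_{k+1}\ge1.6\,b_k+0.9f_0$, and then $b_{k+2}\ge2b_k$ if $k<k^*$. Hence $b_{2L+1}\ge0.7\cdot2^L$ and $b_{k^*+1}\ge2^L$.
\end{proof}

Our {\it circuits} are Boolean, have fan-in at most two, and are nondeterministic: an input is accepted if some values of additional guessed inputs make the output $1$. The {\it size} counts all inputs and gates. The following is a form of the classical reduction to the knapsack problem~\cite{K72}.

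\begin{prop}\label{prop:mask}
From a circuit of size $k$ with input set $J$ one can compute in polynomial time a set $Y\supseteq J$ with $|Y|=O(k)$, and integers $\nu_v$ $(v\in Y)$ with $1\le|\nu_v|\le2^{O(k)}$, such that the following holds. A set $B_0\subseteq J$ is accepted if and only if some nonempty $B\subseteq Y$ satisfies $B\cap J=B_0$ and $\nu(B):=\sum_{v\in B}\nu_v=0$.
\end{prop}
\begin{proof}
We may assume that all gates are NAND gates and that every input feeds a gate. A gate with inputs $a,a'$ has value $c$ exactly if $a+a'+2c+d=3$ for some $d\in\{0,1\}$. Take these equations, each with its own variable $d$, and the equation saying that the output is $1$. Multiply them by distinct powers of $6$ and add. No carries occur, so we get one equivalent equation in $0/1$ variables, with positive coefficients $\nu_v$. Add one more element whose coefficient is minus the right-hand side. Every nonempty $B$ with $\nu(B)=0$ must contain this element.
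\end{proof}

\section{Construction of hard orientations}
The construction has two requirements. Every realization, however far from the intended ones, must reveal a solution of the encoded problem. At the same time, all entries of the sign table must be computed without knowing a solution. We proceed as follows.
\begin{enumerate}
\item Prescribe the signs of some entries of the matrix of a frame.
\item Force all entries outside a given digraph to be exponentially small.
\item Control, to exponential precision, the signs of one given function of the remaining entries.
\item Store $b^2$ words of $b$ bits in these entries, and impose constraints on them.
\item Express $3$-colorability by such constraints.
\end{enumerate}
Each step increases the size by at most a constant factor. All tables are given by explicit rules, so a table of size $n$ can be written down in time $2^{O(n)}$.

\subsubsection*{Step 1.}
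Let $G$ be an acyclic digraph on $W$. Let $(u_i,t_i)$, $i\in[l]$, be distinct pairs of distinct nodes such that $t_i\to u_i$ is not an arc, and let $\sigma_i\in\{+,-\}$. Add an isolated node $*$ to $G$. For a weighting $A$ and $\xi>0$, let $A_\xi$ arise from $A$ by setting the entry $(u_i,t_i)$ to $\sigma_i\xi^{i+1}$ for all $i$.

\begin{prop}\label{prop:signs}
There is a sign table $(\tau_1,\dots,\tau_l)$ on $W+*$, depending only on $G$ and the triples $(u_i,t_i,\sigma_i)$, with the following properties.
\begin{itemize}
\item[(1)] If $x$ realizes it, then the entry $(u_i,t_i)$ of the matrix of $x/*$ has sign $\sigma_i$ for all $i$.
\item[(2)] For every weighting $A$ and all sufficiently small $\xi$, the frame $x^{A_\xi}$ realizes it.
\end{itemize}
\end{prop}
\begin{proof}
Write $(u,t,\sigma)$ for $(u_i,t_i,\sigma_i)$, and consider
\[ \sigma(x_u-x_*)+\xi^{l+2}(1-2x_t-2x_*) \]
at $x^{A_\xi}(B)$. For small $\xi$, its sign is given by the first of the following rules that applies.
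\begin{itemize}
\item If $B$ contains $u$ but not $*$, it is $\sigma$. If $B$ contains $*$ but not $u$, it is $-\sigma$.
\item If $B$ contains $u$, $*$ and an in-neighbor of $u$ in $G$, it is $\sigma$.
\item If $u,*\in B$ and there is $j$ with $u_j=u$ and $t_j\in B$, it is $\sigma\sigma_j$ for the least such $j$.
\item In all other cases $x_u=x_*$. The sign is $+$ if $t,*\notin B$, and $-$ otherwise.
\end{itemize}
These rules do not involve $A$. We let them define $\tau_i(B)$, which gives (2).

Now let $f$ have the signs $\tau_i$ on an arbitrary frame $x$. On the coordinate subspace of $u,t,*$, write
\[ f=\alpha s_t-\gamma x_t+cx_u+c'x_* . \]
From $f(\emptyset)>0>f(\{t\})$ we get $\alpha,\gamma>0$. With $\rho=x_u/x_*$, the inequalities $f(\{u,*\})<0<f(\{u,t,*\})$ then give
\[ c\rho(\{u,*\})+c'<0<c\rho(\{u,t,*\})+c' . \]
If $\sigma=-$, then $f(\{u\})<0$, so $c<0$. If $\sigma=+$, then $f(\{*\})<0$, so $c'<0$ and hence $c>0$. In both cases $\rho(\{u,t,*\})/\rho(\{u,*\})-1$ has sign $\sigma$. This is (1), by \eqref{eq:pair} applied to $x/*$.
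\end{proof}

\subsubsection*{Step 2.}
Realization spaces are open, so no entry can be forced to vanish. We can, however, make quadratically many entries exponentially small at linear cost.

\begin{prop}\label{prop:zeros}
Let $G$ be an acyclic digraph on $V$, let $\Phi$ be a sign table of size $k$ on $V$, and let $L\ge6$. One can construct a sign table $\Phi'$ of size $O(k+L)$ for which there is a continuous map $x\mapsto\hat x$, from frames realizing $\Phi'$ to frames realizing $\Phi$, with the following properties.
\begin{itemize}
\item[(1)] The matrix of $\hat x$ satisfies $|a_{uv}|\le2^{4-L}$ whenever $v\to u$ is not an arc of $G$.
\item[(2)] If $A$ is a weighting of $G$ and $x^A$ realizes $\Phi$, then $x^A$ is a limit of images of tame frames realizing $\Phi'$.
\end{itemize}
\end{prop}
\begin{proof}
{\it Construction.} Add to $G$, as isolated nodes, a node $p$ and a new ruler $R$ with parameter $L$. Call the resulting node set $W$. We write $u\succ v$ for the prescription that the entry $(u,v)$ be positive and the entry $(v,u)$ negative. Apply Proposition~\ref{prop:signs} to the following $O(|V|+L)$ prescriptions, which are consistent with each other.
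\begin{itemize}
\item[(a)] In every rung, for both values of $k^*$, the top is $\succ$ each bottom node, and both entries between the two bottom nodes are positive.
\item[(b)] $p\succ r_0$, and $p\succ v\succ r_0$ for all $v\in V$.
\end{itemize}
For $u\in V$ and $\sigma\in\{+,-\}$, let $\gamma_{u,\sigma}(B)$ be the sign of $\sigma(x^A_u(B)-x^A_p(B))$ if this is nonzero, and the sign of $\omega[B]$ otherwise. Here $A$ is any weighting; the result depends only on $G$. The table $\Phi'$ on $W+*$ consists of the maps $\tau_i$, the maps $\gamma_{u,\sigma}$, and the maps $B\mapsto\varphi(B\cap V)$ for $\varphi\in\Phi$.

Given $x$, put $y=x/*$ and let $\hat x$ be the restriction of $y/p$ to $V$. This map is continuous on the set of all frames on $W+*$. If $x$ realizes $\Phi'$, then by Proposition~\ref{prop:facet} the frame $y$ realizes the maps $\gamma_{u,\sigma}$, and $\hat x$ realizes $\Phi$.

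{\it Proof of (2).} We have $x^{A_\xi}=x^A+O(\xi^2)$. So for small $\xi$, the function $\sigma(x_u-x_p)+\xi\omega(x)$ has the signs $\gamma_{u,\sigma}$ on $x^{A_\xi}$, and the functions realizing $\Phi$ keep their signs. Hence the tame frames $x^{A_\xi}$ realize $\Phi'$. Since $p$ and $*$ are isolated, their images tend to the frame $x^A$ on $V$.

{\it Proof of (1).} We work in the frame $y$, whose matrix obeys (a) and (b). Put $\delta=2^{-L}$, $\rho_v=y_v/y_p$ and $\mu_v=\rho_v(\{v,p\})$. By (a), at every rung the top coordinate is less than $1$ and the bottom coordinates exceed $1$. By (b), for $v\in V$,
\[ \mu_v<1,\qquad y_{r_0}<1<y_v\ \text{ at }\{v,r_0\},\qquad y_{r_0}<1<y_p\ \text{ at }\{v,p,r_0\}, \]
and $y_p(B+p)\ge1$ for all $B\subseteq V$.

Let $f$ have the signs $\gamma_{u,\sigma}$. Apply Proposition~\ref{prop:ruler} with $(-1)^{k^*}=-\sigma$. After scaling, $f_p=-\sigma$ and $0<f_0<-f_{r_0}\le\delta$. For $v\in V-u$, the inequality $f(\{v,r_0\})<0$ gives $f_v<\delta$. The inequality $f(\{u,p,r_0\})<0$, divided by $y_p$, gives
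\[ f_u\mu_u<(\sigma+\delta)\lambda,\qquad\text{where }\lambda:=\mu_u/\rho_u(\{u,p,r_0\}). \]
The number $\lambda$ does not depend on $\sigma$.

Let $B$ be $\{u\}$ or $\{u,v\}$, and suppose that $\sigma(x_u^A(B)-1)\ge0$ for the weightings $A$ of $G$. Then $f(B+p)>0$. Dividing by $y_p(B+p)$ and inserting the bounds above, we obtain
\begin{equation}\label{eq:compare}
(\sigma+\delta)\lambda\,\hat x_u(B)>\sigma-\delta-\delta\,\hat x_v(B),
\end{equation}
where the last term is absent for $B=\{u\}$. For $B=\{u\}$ both values of $\sigma$ are allowed, so $\frac{1-\delta}{1+\delta}<\lambda<\frac{1+\delta}{1-\delta}$. Consequently $|(\sigma+\delta)\lambda-\sigma|\le4\delta$. For $B=\{u,v\}$, inequality \eqref{eq:compare} now yields
\begin{equation}\label{eq:compare2}
\sigma(\hat x_u(B)-1)\ge-4\delta S,\qquad\text{where }S:=1+\hat x_u(B)+\hat x_v(B).
\end{equation}

Suppose that $v\to u$ is not an arc. Then \eqref{eq:compare2} holds for both $\sigma$. With $u$ and $v$ exchanged, it holds at least for $\sigma=+$. So at $B=\{u,v\}$ we have $|\hat x_u-1|\le4\delta S$ and $1\le\hat x_v+4\delta S$. This implies $S\le3\hat x_v+12\delta S$, and hence $S\le4\hat x_v$ because $\delta\le1/64$. By \eqref{eq:pair}, $|a_{uv}|=|\hat x_u-1|/\hat x_v\le16\delta$.
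\end{proof}

\subsubsection*{Step 3.}
A realization of a sign table is free to choose its own affine functions. We now remove this freedom for one function.

Let $G$ be an acyclic digraph on $Y$, and let $P\ge\max(|Y|,3)$ be an integer. Let $\beta_v\in[0.9,1.1]$, for $v\in Y$, be integer multiples of $2^{-P}$. For $A$ supported on $G$ and $B\subseteq Y$, put
\[ \Delta_A(B)=\sum_{v\in B}\bigl(\beta_vx_v^A(B)-1\bigr). \]
Let $\psi:2^Y\to\{+,-,0\}$ satisfy $\psi(\emptyset)=0$. A weighting $A$ is {\it exact} if $\sgn\Delta_A(B)=\psi(B)$ and $|\Delta_A(B)|<1$ for all $B$. We do not assume that an exact weighting exists.

\begin{prop}\label{prop:test}
From $G$, $P$, $\beta$ and $\psi$ one can construct a sign table $\Psi$ of size $O(P)$ for which there is a continuous map $x\mapsto\bar A$, from frames realizing $\Psi$ to matrices supported on $G$, with the following properties.
\begin{itemize}
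\item[(1)] If $\psi(B)\ge0$, then $\Delta_{\bar A}(B)\ge-2^{-P}$. If $\psi(B)\le0$, then $\Delta_{\bar A}(B)\le2^{-P}$.
\item[(2)] Every exact weighting is a limit of images of tame frames realizing $\Psi$.
\end{itemize}
\end{prop}
\begin{proof}
{\it Construction.} Let $L$ be a sufficiently large constant multiple of $P$, and put $\delta=2^{-L}$. Extend $G$ to a digraph $G'$ on a set $V$ as follows. Add a node $o$ with arcs $v\to o$ for all $v\in Y$. Then add, as isolated nodes, a ruler $R$ with parameter $L$ and the sets
\[ D=\{d\}\cup\{d_k^+,d_k,d_k'\mid k\in[P]\},\qquad E=\{e_1,\dots,e_{P+2}\}. \]
A weighting of $G$ is extended to $G'$ by $a_{ov}=\beta_v$. Consider the linear forms
\[ \ell_1=x_o-\tfrac12x_d+\sum_{k=1}^P2^{-k}\bigl(x_{d_k^+}-x_{d_k}-x_{d_k'}\bigr),\qquad \ell_2=x_o-\sum_{e\in E}x_e . \]
We define $\varepsilon_1,\varepsilon_2:2^V\to\{+,-,0\}$ so that $\varepsilon_i(B)=\sgn\ell_i(x^A(B))$ for every exact $A$.
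\begin{itemize}
\item If $o\notin B$ or $|B\cap Y|\le1$, then $\ell_1(x^A(B))$ is the same for all weightings of $G$, and $\varepsilon_1(B)$ is its sign. Otherwise $x_o\ge2.8$, while the negative terms of $\ell_1$ total less than $2.5$ in absolute value. In this case put $\varepsilon_1(B)=+$.
\item If $o\notin B$, put $\varepsilon_2(B)=\sgn(-|B\cap E|)$. Otherwise $\ell_2(x^A(B))=j+\Delta_A(B\cap Y)$, where $j=1+|B\cap Y|-|B\cap E|$. Put $\varepsilon_2(B)=\sgn j$ if $j\ne0$, and $\varepsilon_2(B)=\psi(B\cap Y)$ if $j=0$.
\end{itemize}
Let $\varphi_i(B)=\varepsilon_i(B)$ if this is nonzero, and $\varphi_i(B)=\sgn\omega[B]$ otherwise. Let $\Psi$ be the table obtained from Proposition~\ref{prop:zeros} for $G'$, $(\varphi_1,\varphi_2)$ and $L+4$.

A frame realizing $\Psi$ yields a frame on $V$ realizing $(\varphi_1,\varphi_2)$, which we denote by $x$ from now on. Its matrix $A=(a_{uv})$ satisfies $|a_{uv}|\le\delta$ off the arcs of $G'$. Let $A^0$ arise by setting these entries to zero, and let $\bar A$ be the restriction of $A^0$ to $Y$. This defines a continuous map. On the frame of an exact weighting, $\ell_i+\xi\omega$ has the signs $\varphi_i$ for small $\xi>0$. So (2) follows from Proposition~\ref{prop:zeros}. It remains to prove (1).

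{\it A perturbation bound.} Call a quantity {\it negligible} if its absolute value is at most $2^{O(P)}\delta$, where the implied constant does not depend on $L$. By the choice of $L$, all negligible quantities below are less than $2^{-P}/1000$ in absolute value. We write $\approx$ for equality up to a negligible term.

Call $B\subseteq V$ {\it good} if $|B|\le5P+5$ and $a_{uv}\le4$ for all arcs $v\to u$ of $G'$ within $B$. By \eqref{eq:pair}, these entries also exceed $-1$. Let a subscript $B$ denote a principal submatrix. The entries of $(I-A^0_B)^{-1}$ are sums over directed paths, so they are at most $8^{|B|}$ in absolute value. On the coordinates in $B$,
\[ x(B)-x^{A^0}(B)=(I-A_B^0)^{-1}(A_B-A_B^0)\,x(B). \]
Hence, for good $B$, the entries of $x(B)$ are at most $2^{O(P)}$ and $x(B)\approx x^{A^0}(B)$. In particular, if $|B|\le4$ and $B$ contains no arc, then $x_v(B)\approx1$ for $v\in B$.

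{\it The coefficients.} Let $f=f^{(i)}$ have the signs $\varphi_i$. Proposition~\ref{prop:ruler} applies with $p=o$ and $k^*=2L+2$. After scaling, $f_o=1$ and $0<f_0<-f_{r_0}\le\delta$. Put $F=\max_{v\in V\setminus R}|f_v|\ge1$. Suppose that $T\subseteq V\setminus R$ has at most three nodes, contains no arc, and satisfies $\varepsilon_i(T)=0$. Then $f(T)>0>f(T+r_0)$, so $\sum_{v\in T}f_v/F\approx0$. We use the following sets $T$, where $d_0^+:=o$ and $k\in[P]$:
\begin{align*}
i=1:&\quad\{v\}\ (v\in Y\cup E),\quad\{d_k^+,d_k\},\quad\{d_k^+,d_k'\},\quad\{d_{k-1}^+,d_k,d_k'\},\quad\{d_1^+,d\};\\
i=2:&\quad\{v\}\ (v\in Y\cup D),\quad\{o,e\}\ (e\in E).
\end{align*}
For $i=1$ they give $f_{d_k^+}/F\approx f_{d_{k-1}^+}/(2F)$, so errors are halved along this chain. In both cases each $f_v$ with $v\in V\setminus R$ differs from the corresponding coefficient of $\ell_i$ by $F$ times a negligible quantity. Thus $F\le2$, and these differences are negligible. It follows that
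\begin{equation}\label{eq:good}
f^{(i)}(B)\approx\ell_i(x^{A^0}(B))\qquad\text{for all good }B\subseteq(V\setminus R)+r_0 .
\end{equation}

{\it The arcs into $o$.} Let $v\in Y$. Put $B=\{o,v,e_1,e_2,e_3\}$, and let $S$ be the sum of the coordinates of $x(B)$. Each $t\in B-o$ satisfies $|x_t-1|\le\delta S$. Since $f^{(2)}(B)<0$, we have $x_o\le3.1(1+\delta S)$. Hence $S\le8$ and $x_v\approx1$. From $x_o\approx1+a_{ov}x_v$ we get $a_{ov}\le4$.

Every multiple of $2^{-P}$ in $[0.5,2.25]$ is the absolute value of a sum of some of the negative coefficients of $\ell_1$. This applies to $1+\beta_v$, so there is $D'\subseteq D$ such that $B'=\{o,v\}\cup D'$ satisfies $\varepsilon_1(B')=0$. Both $B'$ and $B'+r_0$ are good, and $f^{(1)}(B')>0>f^{(1)}(B'+r_0)$. By \eqref{eq:good}, $a_{ov}\approx\beta_v$.

{\it The arcs of $G$.} Let $v\to u$ be an arc of $G$. Put $B=\{o,u,v,e_1,\dots,e_4\}$, and define $S$ as before. Each $t\in B\setminus\{o,u\}$ satisfies $|x_t-1|\le\delta S$. The equation $s_o(B)=0$ and the inequality $f^{(2)}(B)<0$ give
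\[ 1+0.8\,x_u-\delta S\le x_o\le4+\delta'S \]
with $\delta'$ negligible. Hence $S\le13$ and $x_u\le3.8$. From $x_v\approx1$ and $x_u\approx1+a_{uv}x_v$ we get $a_{uv}\le4$. Since $|V\setminus R|\le5P+4$, every subset of $(V\setminus R)+r_0$ is good.

{\it Conclusion.} Let $B\subseteq Y$ and $B'=B\cup\{o,e_1,\dots,e_{|B|+1}\}$. By \eqref{eq:good} and $a_{ov}\approx\beta_v$,
\[ f^{(2)}(B')\approx f^{(2)}(B'+r_0)\approx\Delta_{\bar A}(B). \]
The first value is positive if $\psi(B)\ge0$, and the second is negative if $\psi(B)\le0$. This proves (1).
\end{proof}

\subsubsection*{Step 4.}
We next describe the problem to be encoded.

\begin{defn}
Let $b\ge2$ be even and put $H=2^b$. A {\it cell} is a pair $p=(i,j)\in[b]^2$. It is {\it fixed} if $i\le b/2$. A {\it word} is an element of $\{0,\dots,H-1\}$. A {\it word system} of order $b$ consists of a word $T_p$ for every fixed cell $p$, and a circuit whose inputs are triples $((p_c,\alpha_c))_{c\in[3]}$ of cells with words. Words are written in binary, and a cell is written as two unit vectors of length $b$. The accepted triples are {\it forbidden}. A {\it solution} is a $b\times b$ matrix $X$ of words such that $X_p=T_p$ for all fixed $p$, and no forbidden triple satisfies $X_{p_c}=\alpha_c$ for all $c\in[3]$.
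\end{defn}

\begin{prop}\label{prop:words}
From a word system of order $b$ whose circuit has size $O(b)$ one can compute, in time $2^{O(b)}$, a sign table $\Psi$ of size $O(b)$ for which there is a continuous map $x\mapsto X'$, from frames realizing $\Psi$ to $\mathbb{R}^{b\times b}$, with the following properties.
\begin{itemize}
\item[(1)] Every integer matrix $X$ with $\max_p|X_p-X_p'|\le1/2$ is a solution.
\item[(2)] Every solution is a limit of images of tame frames realizing $\Psi$.
\end{itemize}
\end{prop}
\begin{proof}
We use paths of two arcs to compute the squares $(X_p-\alpha)^2$, and we cut out a ball around each forbidden triple. A dominating knapsack term keeps all other signs independent of $X$.

{\it The digraph.} For each $c\in[3]$ take nodes $u_i^c,v_i^c,t_i^c$ ($i\in[b]$) and $\hat u_l^c,\hat t_l^c$ ($0\le l<b$). The $v_j^c$ are the {\it middle nodes}. The digraph $G$ has the following arcs, for all $c,i,j,l$. Next to each arc is its {\it intended value} for a real matrix $X$:
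\begin{equation}\label{eq:values}
u_i^c\to v_j^c:\ 1+X_{ij},\qquad v_j^c\to t_i^c:\ H-X_{ij},\qquad\hat u_l^c\to v_j^c\ \text{ and }\ v_j^c\to\hat t_l^c:\ 2^l .
\end{equation}
For $p=(i,j)$, denote the first two arcs by $e_p^c$ and $\bar e_p^c$. The others are {\it digit arcs}.

{\it The queries.} A {\it query} consists of a set of nodes and two numbers $\theta_1,\theta_2$, and it carries a sign. There are five kinds, and $\theta_2=0$ in the first four.
\begin{itemize}
\item[(Q1)] The ends of a digit arc with index $l$, with $\theta_1=2^l$. The sign is $0$.
\item[(Q2)] The ends of $e_p^c$ and of $\bar e_p^{c'}$, where $c\ne c'$, with $\theta_1=H+1$. The sign is $0$.
\item[(Q3)] The ends of $e_p^1$, either with $\theta_1=3/4$ and sign $+$, or with $\theta_1=H+1/4$ and sign $-$.
\item[(Q4)] The ends of $e_p^1$ for a fixed cell $p$, with any $\theta_1\in[H]$. The sign is that of $1+T_p-\theta_1$.
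\item[(Q5)] For a forbidden triple, the set that contains for each $c$ the ends of $e_{p_c}^c$ and $\bar e_{p_c}^c$, the nodes $\hat t_l^c$ for which digit $l$ of $\alpha_c$ is $1$, and the nodes $\hat u_l^c$ for which it is $0$. Here $\theta_1=6H$ and $\theta_2=3H^2-7/8$. The sign is $-$.
\end{itemize}
The numbers $\theta_1,\theta_2$ are multiples of $1/8$ in $[0,8H^2)$. Represent each by $2b+6$ new {\it bit nodes}, so that a query becomes a subset of a set $J$ of $O(b)$ nodes.

The set of queries is recognized by a circuit of size $O(b)$. The circuit makes one call to the circuit of the word system and a bounded number of tests on blocks of $O(b)$ bits. Each test asks whether a block is a unit vector, compares a block with a constant, or asks whether two blocks are equal or complementary. Note that the words $T_p$ affect only the signs of queries, so they do not enter this circuit. Proposition~\ref{prop:mask} gives $Y\supseteq J$ and integers $\nu_v$. Regard $G$ as a digraph on $Y$. Every $B\subseteq Y$ defines numbers $\theta_1(B),\theta_2(B)$ through its bit nodes.

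{\it The table.} Let $\mu$, and then $\eta$, be the largest powers of two with
\[ \mu\sum_{v\in Y}|\nu_v|\le\frac1{100H^2},\qquad\eta\le\frac{\mu}{100\,b^3H^2}. \]
Both are at least $2^{-O(b)}$. Put
\[ \beta_v=1+\mu\nu_v-\eta\,\theta_1(\{v\})-\eta^2\theta_2(\{v\}). \]
Then $\beta_v\in[0.9,1.1]$, and middle nodes satisfy
\begin{equation}\label{eq:beta}
|\beta_v^{-1}-1|\le1/(99H^2).
\end{equation}
Put $\psi(\emptyset)=0$, and put $\psi(B)=\sgn\nu(B)$ if $\nu(B)\ne0$. For every other $B$ the set $B\cap J$ is a query, and $\psi(B)$ is its sign. Every query occurs in this way. Choose $P=O(b)$ with $P\ge|Y|$ and $2^{-P}\le\eta^4$. The $\beta_v$ are then multiples of $2^{-P}$. Let $\Psi$ be the table of Proposition~\ref{prop:test}.

Write an arbitrary matrix supported on $G$ as $a_{uv}=\eta Z_{uv}/\beta_u$, and call $Z_{uv}$ the {\it value} of the arc $v\to u$. For a middle node $v\in B$, let $I_v$ and $O_v$ be the total values of the arcs within $B$ that enter and leave $v$. Since $G$ has three layers, direct substitution gives
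\begin{equation}\label{eq:delta}
\Delta_A(B)=\mu\,\nu(B)+\eta\bigl(S_1-\theta_1(B)\bigr)+\eta^2\bigl(S_2-\theta_2(B)\bigr),
\end{equation}
where $S_1=\sum_v(I_v+O_v)$ and $S_2=\sum_v\beta_v^{-1}I_vO_v$, summed over the middle nodes in $B$. For (Q1)--(Q4) we always have $S_2=0$. For (Q5) with the intended values, the middle node in copy $c$ has
\begin{equation}\label{eq:inout}
I_v=H+(X_{p_c}-\alpha_c),\qquad O_v=H-(X_{p_c}-\alpha_c).
\end{equation}
Given a frame realizing $\Psi$, let $X'_p+1$ be the value of $e_p^1$ in the matrix $\bar A$. This defines the continuous map.

{\it Proof of (2).} Let $X$ be a solution, and let $A$ have the values \eqref{eq:values}. They lie in $[1,H]$, so $A$ is a weighting. By Proposition~\ref{prop:test}, it suffices to show that $A$ is exact. For every $B$, the numbers $S_1,S_2,\theta_1,\theta_2$ lie in $[0,24b^3H^2]$. So the last two terms of \eqref{eq:delta} total less than $\mu/2$ in absolute value. Hence $|\Delta_A(B)|<1$, and the sign is correct when $\nu(B)\ne0$. It is also correct for $B=\emptyset$ and for (Q1)--(Q4). For (Q5), equations \eqref{eq:beta} and \eqref{eq:inout} give $S_1=6H$ and
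\[ S_2\le3H^2-\sum_c(X_{p_c}-\alpha_c)^2+\tfrac1{33}\le3H^2-1+\tfrac1{33}<\theta_2 . \]

{\it Proof of (1).} Consider the values of $\bar A$. By Proposition~\ref{prop:test} and \eqref{eq:delta}, each of the queries (Q1)--(Q4) satisfies $S_1-\theta_1\ge-\eta^3$ if its sign is nonnegative, and $S_1-\theta_1\le\eta^3$ if its sign is nonpositive. By (Q3), $-1/2<X_p'<H-1/2$, so $X$ consists of words. By (Q4), $X_p=T_p$ on the fixed cells. The queries (Q2) link each of the arcs $e_p^c,\bar e_p^c$ to $e_p^1$ in at most three steps. Together with (Q1), this shows that every arc has its intended value for $X'$ up to an error of $3\eta^3$.

Now take a forbidden triple and its query. Each $I_v$ and $O_v$ is a sum of at most $2b$ values, so \eqref{eq:inout} holds for $X'$ up to errors of $6b\eta^3$. Hence $|S_1-6H|\le36b\eta^3$, and $I_vO_v$ differs from $H^2-(X'_{p_c}-\alpha_c)^2\in[0,H^2]$ by at most $\eta$. From $\Delta_{\bar A}(B)\le\eta^4$ and \eqref{eq:delta} we get $S_2\le\theta_2+(1+36b)\eta^2\le\theta_2+\eta$. With \eqref{eq:beta}, this yields
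\[ \sum_{c=1}^3(X'_{p_c}-\alpha_c)^2\ge\tfrac78-\tfrac1{33}-5\eta>\tfrac34 . \]
If $X_{p_c}=\alpha_c$ held for all $c$, the sum would be at most $3/4$. So $X$ is a solution.
\end{proof}

\subsubsection*{Step 5.}
Finally, we store the edges of a graph in the fixed cells and a coloring in the others.

\begin{prop}\label{prop:color}
From a graph $\Gamma$ with $m\ge2$ edges and no isolated vertices one can compute in polynomial time a word system of order $b=O((m\log m)^{1/3})$, with a circuit of size $O(b)$, that has a solution if and only if $\Gamma$ is $3$-colorable.
\end{prop}
\begin{proof}
Let $b\ge2$ be the least power of two with
\[ \frac{b^2}2\left\lfloor\frac b{6\log b+1}\right\rfloor\ge m . \]
Divide the word in each non-fixed cell into $b/2$ {\it slots} of two bits. The {\it color} of a slot is its content modulo $3$. There are $b^3/4\ge2m$ slots, so each vertex can be given its own. A slot has an {\it address} of $3\log b$ bits, naming its cell and its position there. An edge is described by a {\it record} of $6\log b+1$ bits, namely a flag $1$ followed by the addresses of its ends. By the choice of $b$, all records fit side by side into the words $T_p$, with no record split between words. Unused bits are $0$.

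Declare a triple forbidden if $p_1$ is fixed and $\alpha_1$ contains a flagged record whose addresses name the cells $p_2$ and $p_3$, such that the addressed slots of $\alpha_2$ and $\alpha_3$ have the same color. A circuit can guess the position of the record, extract it, decode its six fields into unit vectors, compare the cells, and extract the two slots. Each of these operations takes $O(b)$ gates. A matrix of words that agrees with $T$ is a solution exactly if its slots color $\Gamma$ properly.
\end{proof}

\section{Complexity and realization spaces}
We first record the upper bounds. They follow from standard results, in the same way as the counting bounds in~\cite{D04,FGKS}.

\begin{prop}\label{prop:upper}
All PLCP-orientations of the $n$-cube can be listed in time $2^{O(n^3)}$. The realization space of each of them has at most $2^{O(n^3)}$ connected components.
\end{prop}
\begin{proof}
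By Cramer's rule, each realization space is obtained by prescribing nonzero signs for the same $s\le(n+1)2^n$ integer polynomials of degree at most $d=n$ in $k=n^2+n$ variables. All sign vectors attained by such a family can be listed in time $(sd)^{O(k)}$ times a polynomial in the bit length of the coefficients~\cite{BPR96}. By Warren's theorem~\cite{W68}, for $s\ge k$ the set on which none of the polynomials vanishes has at most $(4eds/k)^k$ components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Apply Propositions~\ref{prop:color} and~\ref{prop:words}, and output the acyclic USO ${\cal O}(\Psi)$. Its dimension is $\Theta(b)$. If $\Gamma$ is $3$-colorable, then some tame frame realizes $\Psi$. By Proposition~\ref{prop:lcp}, ${\cal O}(\Psi)$ is then an LP-orientation and a PLCP-orientation. Conversely, suppose that ${\cal O}(\Psi)$ is a PLCP-orientation; by~\cite{M02} this covers the case of an LP-orientation. Then some frame realizes $\Psi$. Rounding its image $X'$ gives a solution of the word system, so $\Gamma$ is $3$-colorable.
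\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
By the results of Impagliazzo, Paturi and Zane~\cite{IPZ01}, ETH implies that, for some $\varepsilon>0$, $3$-colorability of graphs with $m$ edges cannot be decided in time $O(2^{\varepsilon m})$. The reduction of Theorem~\ref{thm:reduction} takes time $2^{o(m)}$, and it satisfies $n^3/\log n\le Cm$ for an absolute constant $C$. Any $c<\varepsilon/C$ has the stated property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:components}]
The upper bound is in Proposition~\ref{prop:upper}. For the lower bound, take the word system in which all $T_p$ are $0$ and a triple is forbidden exactly if $\alpha_1$ is odd. Its solutions are the matrices of even words that vanish on the fixed cells. There are $2^{(b-1)b^2/2}$ of them. For large $n$, choose an even $b=\Omega(n)$ such that the table $\Psi$ of Proposition~\ref{prop:words} has size at most $n$. Pad it to size $n$ with constant maps, which every frame realizes.

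Propositions~\ref{prop:lcp} and~\ref{prop:words} show that ${\cal O}(\Psi)$ is an LP-orientation, and they give a continuous map $(M,q)\mapsto X'$ on its realization space. No entry of $X'$ lies in $\frac12+\mathbb{Z}$, since otherwise some rounding of $X'$ would have an odd entry. The rounding of $X'$ is therefore unique and constant on each connected component. By part (2) of Proposition~\ref{prop:words}, every solution occurs as a rounding. Hence there are at least $2^{(b-1)b^2/2}=2^{\Omega(n^3)}$ components.
\end{proof}

\subsection{Other consequences}
Consider any necessary condition for LP-orientations that can be tested in time polynomial in $N$, such as the Holt--Klee condition on all faces. Theorem~\ref{thm:eth} remains true for inputs that are promised to satisfy it, because an output of the reduction that violates it can be rejected at once.

Theorem~\ref{thm:reduction} also limits characterizations by obstructions. Suppose that every orientation that is not a PLCP-orientation had a certificate of this fact that could be verified in time polynomial in $N$. Then every graph with $m$ edges that is not $3$-colorable would have a certificate verifiable in time $2^{O((m\log m)^{1/3})}$.

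\subsection{Conclusions}
Under ETH, the best possible running time for recognizing PLCP-orientations lies between $2^{\Omega(n^3/\log n)}$ and $2^{O(n^3)}$. The lower bound is asymptotic. It does not rule out an enumeration for $n=5$, nor a characterization that is expensive to test, and it says nothing about the cost of solving a PLCP. Two questions remain open here.
\begin{itemize}
\item Can the factor $\log n$ be removed? It is lost only in Step~5, where each edge takes $\Theta(\log n)$ bits.
\item The candidates of Klaus and Miyata~\cite{KM} are the orientations induced by oriented matroid analogues of the PLCP, which they call POMCP-orientations. We have not shown that our negative instances belong to this class. Does the lower bound persist when the input is promised to be a POMCP-orientation?
\end{itemize}

\end{document}
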